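\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lm}[tm]{Lemma}
\newtheorem{co}[tm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[tm]{Definition}
\newtheorem{ex}[tm]{Example}
\newtheorem{re}[tm]{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\cc}{\mathbf c}
\newcommand{\Om}{\mathbf\Omega}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title[One leaf at a time]{One leaf at a time: Bounded difference inequalities under forest-dependence without coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Zhang's concentration inequality for Lipschitz functions of random variables whose dependency graph is a forest. The proof conditions on a leaf and uses induction, and its only lemma is Hoeffding's. It also shows that one term of the bound can be dropped, and it extends to general graphs through tree decompositions.
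\end{abstract}

\maketitle

\section{Introduction}

A function of many independent random variables, none of which has much effect on it, is unlikely to be far from its mean. McDiarmid's inequality \cite{mcdiarmid1989} is the standard quantitative form of this principle; see \cite{blm2013} for background. This note concerns its extension to variables whose dependencies are described by a graph.

Graphs are finite and simple. For a graph $G=(V,E)$ and $S\subseteq V$, we write $G[S]$ for the subgraph induced by $S$, and $G-S$ for $G[V\setminus S]$. Each vertex $i$ carries a Polish space $\Omega_i$, and $\X=(X_i)_{i\in V}$ is a random element of $\Om=\prod_{i\in V}\Omega_i$. We put $\X_S=(X_i)_{i\in S}$ and $\x_S=(x_i)_{i\in S}$. Functions are assumed to be Borel measurable. Conditional laws are regular conditional distributions, which exist because the spaces are Polish.

\begin{df}[$\cc$-Lipschitz]
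Let $\cc=(c_i)_{i\in V}$ have non-negative entries. We call $f:\Om\to\R$ \emph{$\cc$-Lipschitz} if
\[
|f(\x)-f(\x')|\le\sum_{i:\,x_i\ne x_i'}c_i\qquad\text{for all }\x,\x'\in\Om.
\]
\end{df}

Such a function is bounded. When the $X_i$ are independent, McDiarmid's inequality bounds $\P(f(\X)-\E f(\X)\ge t)$ by $\exp(-2t^2/\sum_i c_i^2)$ for $t>0$. In all bounds of this form below, a zero denominator forces $f$ to be constant, and the bound is then read as $0$.

\begin{df}[Dependency graph]
Two disjoint sets $S,T\subseteq V$ are \emph{non-adjacent} if no edge of $G$ joins them. The vector $\X$ is \emph{$G$-dependent} if $\X_S$ and $\X_T$ are independent for every such pair.
\end{df}

Janson \cite{janson2004} proved a Hoeffding-type bound for sums of $G$-dependent variables, in which the denominator is multiplied by the fractional chromatic number of $G$. For arbitrary Lipschitz functions there is the following theorem. It is the main result of Zhang \cite{zhang2022}, and it appeared earlier in the work of Zhang, Liu, Wang and Wang \cite{zlww2019}.

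\begin{tm}[{\cite[Theorems 2.1 and 2.2]{zhang2022}}]\label{zhang}
Suppose that $G$ is a forest with components $T_1,\dots,T_k$, that $\X$ is $G$-dependent, and that $f$ is $\cc$-Lipschitz. Then for all $t>0$,
\[
\P\big(f(\X)-\E f(\X)\ge t\big)\le
\exp\left(-\frac{2t^2}{\sum_{\ell=1}^k\min_{i\in V(T_\ell)}c_i^2+\sum_{\{i,j\}\in E}(c_i+c_j)^2}\right).
\]
\end{tm}

The only earlier proof we know is the one in \cite{zlww2019,zhang2022}, which is also outlined in the survey \cite{za}. It roots and orders the forest, and proves a conditional independence lemma for the subtree below each vertex. It then constructs a Marton-type coupling \cite{marton2003} for every vertex and every history, verifies the marginals, and deduces bounds on the increments of the Doob martingale. Paulin \cite{paulin2015} had used a coupling of this kind for $m$-dependent sequences.

Our proof looks at a single leaf. In place of the couplings it uses one pointwise inequality, which compares $f$ with its infimum over two coordinates.

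\section{Results}

We state a slightly stronger form of Theorem~\ref{zhang}, followed by two extensions.

\subsection{Concentration under forest-dependence}

For a forest $G$, let
\[
W(G):=\sum_{i\text{ isolated in }G}c_i^2+\sum_{\{i,j\}\in E(G)}(c_i+c_j)^2 .
\]

\begin{tm}\label{forest}
Suppose that $G$ is a forest, $\X$ is $G$-dependent, and $f$ is $\cc$-Lipschitz. Then, with $W=W(G)$,
\begin{align}
\E\, e^{s(f(\X)-\E f(\X))}&\le e^{s^2W/8}&&\text{for all }s>0,\label{mgf}\\
\P\big(f(\X)-\E f(\X)\ge t\big)&\le e^{-2t^2/W}&&\text{for all }t>0.\label{tail}
\end{align}
\end{tm}

\begin{re}
Theorem~\ref{forest} implies Theorem~\ref{zhang}, whose denominator is $W(G)$ plus the term $\min_{i\in V(T_\ell)}c_i^2$ for each component $T_\ell$ that has an edge.
\end{re}

\subsection{Concentration of decomposable functions}

As in \cite{janson2004,zhang2022}, convexity carries \eqref{mgf} over to weighted sums.

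\begin{co}\label{decom}
Let $\X$ be $G$-dependent, where $G$ is any graph. Suppose that $f(\x)=\sum_{k=1}^K w_kf_k(\x_{F_k})$, where $w_k\ge0$, each $G[F_k]$ is a forest, and each $f_k$ is $(c_i)_{i\in F_k}$-Lipschitz. Then \eqref{mgf} and \eqref{tail} hold with
\[
W=\Big(\sum_{k=1}^K w_k\sqrt{W(G[F_k])}\Big)^2 .
\]
\end{co}

Minimizing over fractional forest covers $\{(F_k,w_k)\}_k$ recovers \cite[Theorem 2.4]{zhang2022}, and with it the improvement of Janson's bound given there.

\subsection{Concentration via tree decompositions}

A \emph{tree decomposition} of $G$ (see \cite{rs1986}) is a family of \emph{bags} $B_u\subseteq V$, indexed by the nodes $u$ of a tree, with two properties. Every vertex and every edge of $G$ is contained in some bag, and the nodes whose bags contain any given vertex form a subtree.

\begin{tm}\label{bags}
Let $(B_u)_u$ be a tree decomposition of a graph $G$. If $\X$ is $G$-dependent and $f$ is $\cc$-Lipschitz, then \eqref{mgf} and \eqref{tail} hold with
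\[
W=\sum_u\Big(\sum_{i\in B_u}c_i\Big)^2 .
\]
\end{tm}

\section{Proofs}

The idea is as follows. Conditioning on a leaf creates no new dependencies, because a leaf has only one neighbour. Induction therefore controls $f(\X)$ around its conditional mean. That conditional mean is nearly constant, because minimizing $f$ over the leaf and its neighbour changes $f$ only a little and makes it independent of the leaf.

We need one classical fact, whose usual proof we include.

\begin{lm}[Hoeffding \cite{hoeffding1963}]\label{hoeffding}
If a random variable $M$ lies almost surely in an interval of length $b$, then $\E e^M\le e^{\E M+b^2/8}$.
\end{lm}

\begin{proof}
Let $\psi(s)=\log\E e^{sM}$, so that $\psi(0)=0$ and $\psi'(0)=\E M$. The derivative $\psi''(s)$ is the variance of $M$ under the probability measure with density $e^{sM-\psi(s)}$. It is at most $b^2/4$, since $M$ is within $b/2$ of the midpoint of the interval. Taylor's theorem gives $\psi(1)\le\E M+b^2/8$.
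\end{proof}

\begin{proof}[Proof of Theorem~\ref{forest}]
Markov's inequality and \eqref{mgf} with $s=4t/W$ give \eqref{tail}. Since $sf$ is $s\cc$-Lipschitz, it suffices to prove \eqref{mgf} for $s=1$. We use induction on $|V|$. If $V$ is empty, then $f$ is constant and there is nothing to prove.

If $G$ has a component with at most two vertices, let $A$ be the vertex set of such a component. Otherwise let $A$ consist of one leaf; deleting it then creates no isolated vertex. Let $B$ consist of $A$ and its neighbours, and put $b=\sum_{i\in B}c_i$. In both cases,
\[
|B\setminus A|\le1\qquad\text{and}\qquad W(G)=W(G-A)+b^2 .
\]

\smallskip\noindent
\textbf{Observation 1}: \emph{Given $\X_A$, the vector $\X_{V\setminus A}$ is $(G-A)$-dependent.}

Let $S,T\subseteq V\setminus A$ be disjoint and non-adjacent. One of them, say $T$, misses $B\setminus A$. Then $A\cup S$ and $T$ are non-adjacent, so $(\X_A,\X_S)$ is independent of $\X_T$. Hence for Borel sets $C$ and $D$, almost surely,
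\[
\P(\X_S\in C,\ \X_T\in D\mid\X_A)=\P(\X_S\in C\mid\X_A)\,\P(\X_T\in D).
\]
Thus the conditional law of $(\X_S,\X_T)$ is a product measure. One exceptional null set serves for all $S,T,C,D$, since it is enough to take $C$ and $D$ in countable generating $\pi$-systems.

\smallskip\noindent
\textbf{Observation 2}: \emph{$M:=\E[f(\X)\mid\X_A]$ lies almost surely in an interval of length $b$.}

Put $\Y=\X_{V\setminus B}$. For each value $\y$ of $\Y$, let $g(\y)$ be the essential infimum of $f(\cdot,\y)$ under the conditional law $\nu_\y$ of $\X_B$ given $\Y=\y$. (We take the essential infimum only to make $g$ measurable: $g(\y)<r$ if and only if $\nu_\y\{f(\cdot,\y)<r\}>0$.) Any two values of $f(\cdot,\y)$ differ by at most $b$, so almost surely
\begin{equation}\label{sandwich}
g(\Y)\le f(\X)\le g(\Y)+b .
\end{equation}
The sets $A$ and $V\setminus B$ are non-adjacent, so $g(\Y)$ is independent of $\X_A$. Taking expectations in \eqref{sandwich} given $\X_A$ yields $\E g(\Y)\le M\le\E g(\Y)+b$.

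\smallskip
Fixing $\x_A$ leaves $f$ Lipschitz in the other coordinates, with the same coefficients. By Observation~1, the induction hypothesis therefore applies to the conditional law given almost every value of $\X_A$. Using it, and then Observation~2 with Lemma~\ref{hoeffding}, we obtain
\begin{equation}\label{chain}
\E e^{f(\X)}
=\E\Big[\E\big[e^{f(\X)}\mid\X_A\big]\Big]
\le e^{W(G-A)/8}\,\E e^{M}
\le e^{W(G-A)/8+b^2/8+\E M}
=e^{W(G)/8+\E f(\X)} .
\end{equation}
This is \eqref{mgf} for $s=1$.
\end{proof}

Theorem~\ref{zhang} is now proved. We turn to the two extensions; in each, it is again enough to establish \eqref{mgf}.

\begin{proof}[Proof of Corollary~\ref{decom}]
Put $a_k=w_k\sqrt{W(G[F_k])}$ and $Z_k=w_k\big(f_k(\X_{F_k})-\E f_k(\X_{F_k})\big)$. If $a_k=0$ then $Z_k=0$, so we may assume that all $a_k$ are positive. The numbers $p_k=\sqrt W/a_k$ satisfy $\sum_k1/p_k=1$. Each $\X_{F_k}$ is $G[F_k]$-dependent, so H\"older's inequality and Theorem~\ref{forest} give
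\[
\E e^{s\sum_kZ_k}\le\prod_k\big(\E e^{sp_kZ_k}\big)^{1/p_k}
\le\prod_k\big(e^{s^2p_k^2a_k^2/8}\big)^{1/p_k}=e^{s^2W/8}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bags}]
Adding edges to $G$ preserves $G$-dependence, so we may assume that every bag is a clique. We take $s=1$ and use induction on the number of bags. The case of one bag is Lemma~\ref{hoeffding}.

Otherwise, let $u$ be a leaf of the indexing tree and $v$ its neighbour. Put $B=B_u$, $A=B_u\setminus B_v$ and $b=\sum_{i\in B}c_i$. No other bag meets $A$. Hence all neighbours of $A$ lie in $B$, and the other bags form a tree decomposition of $G-A$. Since $B\setminus A$ is a clique, two disjoint non-adjacent sets cannot both meet it. The proofs of Observations 1 and 2 use nothing else about $A$ and $B$. Thus \eqref{chain} holds with $W$ and $W-b^2$ in place of $W(G)$ and $W(G-A)$.
\end{proof}

\section{Discussions}

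Unrolling our induction reveals the variables from the leaves inwards. This order, and the increment bound $c_i+c_j$, come from \cite{zlww2019,zhang2022}; the simplification lies in how the bound is obtained. Observation~1 shows that the hypothesis of the theorem survives conditioning, so only the first increment has to be estimated, and there is no ordering, history or subtree to keep track of. Inequality \eqref{sandwich} compares every conditional mean with the single number $\E g(\Y)$, so two conditional laws never have to be coupled. Observation~1 is an instance of a standard rule for conditional independence \cite{dawid1979}, and facts of this type are familiar for covariance graph models \cite{kauermann1996}. A different way of avoiding couplings, by analytic estimates in terms of mixing coefficients, is due to Kontorovich and Ramanan \cite{kr2008}.

Zhang \cite[Section 4]{zhang2022} raises the problem of treating general graphs without a decomposability assumption. The approach of \cite{zlww2019,za} merges vertices into parts that form a forest and then applies Theorem~\ref{zhang}. Theorem~\ref{bags} contains the resulting bound: root each tree at a part of least total Lipschitz coefficient, and take as bags the root parts and the unions of adjacent parts. It also gives $W\le(w+1)^2\,|V|\max_ic_i^2$ for every graph of treewidth $w$, whatever its degrees, since such a graph has a decomposition into at most $|V|$ bags of size at most $w+1$. This is only a partial answer, because the bound is of little use when the treewidth is comparable to $|V|$.

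\end{document}
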